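# Sharp Thresholds for Teaching Black-Box Markov Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who does not know a learner's dynamics has to discover them while teaching. For Markov learners with $d$-dimensional linear dynamics and optimal teaching cost at most $C$, the best published bound on the total cost is $\tilde O(d^2C)$. That bound requires exact linearity and gains nothing from a good initial estimate. In this paper, we determine how the cost depends on the normalized error $\kappa$ of the initial estimate and on the normalized deviation $\eta$ from linearity. When $\kappa+2\eta\le1$, the minimax cost is $\Theta\big(C/(1-\kappa-2\eta+\kappa/d)\big)$, with universal constants, and a perceptron-type teacher attains it. This threshold is exact: beyond it, any fixed $\eta>0$ forces a cost exponential in $d$. For arbitrary initial estimates, we obtain cost $O(d^2C\log(2+\kappa))$ up to $\eta$ of order $1/\sqrt d$, the largest order compatible with polynomial cost. If every plausible learner is teachable, the factor $d^2$ drops to the optimal $d$.

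## 1 Introduction

Machine teaching asks how to choose instructions that bring a learner to a target state cheaply. Classical results give the teacher the learner's update rule (Goldman and Kearns, 1995; Liu et al., 2017). The paper *Iterative Machine Teaching for Black-Box Markov Learners* (IMT, 2023) instead models the learner as a Markov decision process (MDP) whose transitions are linear in an unknown parameter. The teacher starts from an estimate of that parameter with accuracy $\delta_0$.

The main result of IMT, its Theorem 1, concerns undiscounted ("non-epiphany") learners. Let $C$ be a known bound on the optimal cost, accurate up to a constant factor, and let $c_{\min}$ be the smallest instruction cost. With probability $1-2\delta$, the teaching cost is

$$O\left(\Big(1+d\sqrt{\log\big(1+\tfrac{Cd\delta_0}{\delta c_{\min}}\big)}\Big)\log^{1.5}\Big(\frac{Cd}{c_{\min}\delta}\Big)\frac{C^2d}{c_{\min}}\right).\tag{1}$$

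The regret bound of Di et al. (2023), applied to one episode, gives $\tilde O(d^2C)$. Neither result identifies how accurate the initial estimate must be for the dimension to stop mattering. Neither covers an undiscounted learner that is only approximately linear, and IMT shows by example that the policy of a nearby linear model may never finish.

We show that both questions are governed by two numbers:

$$\kappa=\frac{d\,\delta_0\,C}{c_{\min}},\qquad \eta=\frac{\epsilon\,C}{c_{\min}},$$

where $\epsilon$ bounds the total variation distance from the learner to a linear model. Table 1 summarizes the bounds.

| Result | Condition | Teaching cost |
|---|---|---|
| IMT, Theorem 1 | $\eta=0$ | $\tilde O(d^2C^2/c_{\min})$ |
| Di et al. (2023) | $\eta=0$ | $\tilde O(d^2C)$ |
| **Theorem 1** | $\kappa+2\eta\le1$ | $\Theta\big(C/(1-\kappa-2\eta+\kappa/d)\big)$ |
| **Theorem 2** | $\eta\le1/(28\sqrt d)$ | $O(d^2C\log(2+\kappa))$ |
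| **Theorem 3** | $\eta\le1/4$, all plausible learners teachable | $O(dC\log(2+\kappa))$ |

Table 1: Teaching costs for undiscounted black-box Markov learners.

**Our contributions.** We improve (1) for every $\delta_0$ while weakening its linearity assumption.

- We find the minimax cost up to universal constants throughout the region $\kappa+2\eta\le1$, in expectation and with high probability. Dimension-free teaching is possible exactly when $\kappa+2\eta<1$.
- We give guarantees for undiscounted non-linear learners from any initial estimate. The minimax cost is finite exactly when $\eta<1/2$. For fixed $\kappa\ge1$, it is polynomial in $d$ exactly when $\eta=O(1/\sqrt d)$.
- When the plausible teachable parameters form a convex set, we obtain a cost linear in $d$ for every $\eta<1/2$, and we show that linear growth is necessary.

## 2 Related Work

**Markov learners in machine teaching.** Balbach and Zeugmann (2011) relate the teaching of randomized learners to MDPs. Liu et al. (2018) and Dasgupta et al. (2019) hide the learner's representation from the teacher. We use the model of IMT, in which states are visible and dynamics are hidden.

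**Reinforcement learning.** Teaching a linear learner is one episode of a linear mixture stochastic shortest path problem (Min et al., 2022; Di et al., 2023). Feng et al. (2019) study the value of an approximate prior model in tabular MDPs. The simulation lemma (Kearns and Singh, 2002) already gives the dimension-free cost $C/(1-2\kappa-2\eta)$ when $\kappa+\eta<1/2$. Theorem 1 supplies the exact threshold and the optimal rate up to it.

Our first algorithm combines extended value iteration (Jaksch et al., 2010) with a perceptron argument (Novikoff, 1962). Updating a model online against a planner appears in Ross and Bagnell (2012) and Vemula et al. (2023). Our second algorithm uses a log-determinant potential (Abbasi-Yadkori et al., 2011), geometric forgetting (Russac et al., 2019) and the center-of-gravity method (Levin, 1965; Newman, 1965). It controls variance by telescoping squared values, as in Tarbouriech et al. (2021).

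**Misspecified linear models.** Du et al. (2020) and Lattimore et al. (2020) derive exponential lower bounds from nearly orthogonal vectors. The latter identify $\sqrt d$ as the natural error amplification in linear bandits. We adapt their construction, and also use the polynomial designs of Nisan and Wigderson (1994). The use of tensor powers to trade dimension for accuracy is taken from Alon (2009) and Barvinok (2014).

## 3 Problem Formulation

The teacher sees the learner's state after each instruction and knows all instruction costs.

**Notations.** The state set $\mathcal H$ and the instruction set $\mathcal X$ are finite, and none of our upper bounds depends on their sizes. The initial state is $h_0$ and the target is $h^\star$. Norms are Euclidean, logarithms are natural, and $\mathrm{TV}(P,Q)=\max_A|P(A)-Q(A)|$. Constants in $O(\cdot)$ are universal unless stated otherwise.

### 3.1 Parametric Markov Learners

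Instruction $x$ at state $h$ costs $c(h,x)$ and moves the learner to $h'\sim P(\cdot|h,x)$. The target is absorbing and free. Elsewhere, $c\ge c_{\min}>0$.

A known feature map $\phi$ defines the linear models $P_\theta(h'|h,x)=\langle\phi(h'|h,x),\theta\rangle$, for $\theta\in\mathbb R^d$. Let $\mathcal B$ be the closed convex set of parameters for which $P_\theta$ is a transition kernel with absorbing target. We write $PV(h,x)=\sum_{h'}P(h'|h,x)V(h')$ and $\phi_V(h,x)=\sum_{h'}\phi(h'|h,x)V(h')$.

### 3.2 The Teacher's Objective

A teacher is a randomized, history-dependent rule for choosing instructions. Its teaching cost is the total cost paid before $h^\star$ is reached. Let $V^\star(h)$ be the least expected cost from $h$ when $P$ is known, and let $C_\star=\max_hV^\star(h)$.

## 4 Preliminaries and Background

The teacher is given $\theta_0$ and numbers $C,\epsilon,\delta_0$ for which the following hold.

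**Assumption 1 (Teachable, approximately linear learner)** *We have $C_\star\le C$, and $\|\phi_V(h,x)\|\le\sqrt d$ for all $V:\mathcal H\to[0,1]$ and all $(h,x)$. Some $\theta^\ell\in\mathcal B$ with $\|\theta^\ell\|^2\le d$ satisfies $\mathrm{TV}(P(\cdot|h,x),P_{\theta^\ell}(\cdot|h,x))\le\epsilon$ for all $(h,x)$.*

**Assumption 2 (Initial estimate)** *$\|\theta^\ell-\theta_0\|\le\delta_0\sqrt d$.*

For $\epsilon=0$, these are the assumptions of (1).

**Definition 1 (Minimax cost)** *Fix $d,C,c_{\min},\delta_0,\epsilon$. For given $(\mathcal H,\mathcal X,c,\phi,\theta_0,h_0)$, take the infimum over teachers of the worst expected cost over learners satisfying both assumptions. Let $\mathcal R$ be the supremum of this value over all such data. Define $\mathcal R_\delta$ in the same way from the $(1-\delta)$-quantile of the cost.*

**Normalization.** In algorithms and proofs, we measure costs in units of $c_{\min}$, so $c\ge1$ off the target and $C\ge1$. We also put $w=C\sqrt d\,\theta$ and $\psi_V=\phi_V/(C\sqrt d)$, and express $\mathcal B$ in these coordinates. For $V:\mathcal H\to[0,C]$,

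$$P_wV=\langle\psi_V,w\rangle,\quad\|\psi_V\|\le1,\quad\|w^\ell-w_0\|\le\kappa,\quad|PV-P_{w^\ell}V|\le\eta.\tag{2}$$

Taking $V=C\mathbf 1_A$ shows that $\mathrm{TV}(P_w,P_{w'})\le\|w-w'\|/C$ at every $(h,x)$. Let $\Pi$ be the projection onto $\mathcal B$, and set

$$b=1-2\eta,\qquad\tau=\frac{\eta}{1-\eta},\qquad\Gamma=1-\kappa-2\eta+\frac\kappa d.$$

## 5 Teaching Black-box Markov Learners: Algorithms and Analysis

We describe one algorithm for accurate initial estimates and one for arbitrary estimates, and then analyze them in turn. Both stop as soon as the learner reaches $h^\star$.

### 5.1 Black-box Teaching: Algorithms

**Teaching from an accurate estimate.** For $w\in\mathcal B$ and $r>0$, define $(\mathcal T_{w,r}V)(h^\star)=0$ and, for $h\ne h^\star$,

$$(\mathcal T_{w,r}V)(h)=\min_x\Big\{c(h,x)+\min_{Q:\ \mathrm{TV}(Q,P_w(\cdot|h,x))\le r/C}QV\Big\},\tag{3}$$

where $Q$ ranges over distributions on $\mathcal H$. The optimistic value $V_{w,r}$ is the increasing limit of $\mathcal T_{w,r}^n0$.

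Algorithm 1 acts greedily for this value and moves $w$ in the direction that makes the chosen instruction look worse. It performs no regression. If teaching is still unfinished after a long time, the model has been too optimistic on average, so these updates have moved $w$ toward $w^\ell$.

---

**Algorithm 1** Perceptron Teaching

Repeat the following *pass*, starting from the learner's current state.

1. Draw $\xi$ uniformly from $\{\pm1\}^d$ and set $w\leftarrow\Pi(w_0+\kappa\xi/(2d))$.
2. For stages $j=0,1,\dots$, as long as $g:=2^j\Gamma/16\le b/2$, set $L=j+3$, $a=gb/(4L)$ and $r=b-g+\eta$. While the cost paid in this stage is below $48LC/g$:
   - Compute $V=V_{w,r}$. If $\max V>C$, abandon the pass.
   - At the current state $h$, give an instruction $x$ attaining the minimum in (3).
   - Update $w\leftarrow\Pi\big(w+a\,\psi_V(h,x)/(C+V(h))\big)$.

---

**Teaching from an arbitrary estimate.** Let $\eta<1/2$. A *certificate* for $u\in\mathcal B$ is a function $V:\mathcal H\to[0,C]$ with $V(h^\star)=0$ and

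$$\min_x\{c(h,x)+P_uV(h,x)\}\le V(h)+\eta\qquad\text{for all }h\ne h^\star.\tag{4}$$

Let $\mathcal W$ consist of the $u\in\mathcal B$ that have a certificate and satisfy $\|u-w_0\|\le\kappa$. This set is compact. By (2) and the Bellman equation, it contains $w^\ell$, with certificate $V^\star$.

A *lesson* with candidate $u\in\mathcal W$ and length $K\ge7$ fixes a certificate $V$ and gives the minimizing instructions in (4). Write $c_t$ for the cost at step $t$, and put

$$v=V/C,\qquad\Delta_t=v(h_{t+1})-v(h_t),\qquad\omega_t=2-v(h_t).$$

The lesson ends at the target, or once the clock

$$A=\sum_t\Big((1-\eta)\frac{\omega_tc_t}{C}+\frac{\Delta_t^2}{2}\Big)$$

reaches $K$. It *fails* if it ends away from the target. In either case it defines the affine function

$$f(w)=\frac1{K-2}\sum_t\omega_t\big(v(h_{t+1})-P_wv(h_t,x_t)\big).$$

---

**Algorithm 2** Teaching by Lessons

For $k=0,1,\dots$, choose $u_k$, run a lesson of length $K$, and record its function $f_k$. Use one of the following rules throughout.

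- *Regression rule of order $m$.* With $D=\binom{d+m}{m}$, let $u_k$ minimize $F_k(w)=\sum_{j<k}e^{-(k-j)/D}f_j(w)^{2m}$ over $\mathcal W$.
- *Centroid rule, for convex $\mathcal W$.* Put $l_j=\max\{f_j-\tau,0\}/(1-\tau)$. Let $u_k$ be the mean of the distribution with density proportional to $\exp(-\sum_{j<k}l_j)$ relative to the uniform distribution on $\mathcal W$, taken in its affine hull.

---

### 5.2 Theoretical Analysis for Accurate Initializations

Algorithm 1 replans after every instruction. The first lemma shows that this costs little.

**Lemma 1** *Let $w,w'\in\mathcal B$.*

*(i) If $\|w-w^\ell\|+\eta\le r$, then $V_{w,r}\le C$.*

*(ii) If $V_{w,r}\le C$ and $\Delta=\|w-w'\|<1$, then $V_{w',r}\le V_{w,r}/(1-\Delta)$.*

The second lemma shows that each stage either finishes teaching or doubles the guaranteed margin between $\|w-w^\ell\|$ and $b$.

**Lemma 2** *Suppose that a stage starts with $\|w-w^\ell\|\le b-2g$. With conditional probability at least $1-2e^{-L}$, it either reaches the target, or runs to completion with $g\le b/4$ and ends with $\|w-w^\ell\|\le b-4g$.*

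**Theorem 1** *Let $\kappa+2\eta\le1$ and $\Gamma>0$. Under Assumptions 1 and 2, Algorithm 1 has expected cost $O(C/\Gamma)$. With probability at least $1-\delta$, its cost is*

$$O\left(\frac{C\log(2/\delta)}{1-\kappa-2\eta+\kappa/d}\right).$$

*Conversely, if $d\ge2$ and $C\ge2c_{\min}$, then $\mathcal R\ge C/(6\Gamma)$ and $\mathcal R_\delta\ge C\log(1/\delta)/(6\Gamma)$.*

For linear learners with $\kappa\le1$, the minimax cost is therefore $\Theta(C\min\{d,1/(1-\kappa)\})$. The term $\kappa/d$ comes from the random perturbation at the start of each pass, which keeps the bound finite on the threshold itself.

### 5.3 Theoretical Analysis for Arbitrary Initializations

A failed lesson produces an affine function that is large at the candidate and typically small at the true parameter.

**Lemma 3** *Conditionally on the past, every lesson has the following properties.*

*(i) It costs at most $3CK$, and $\|\nabla f\|\le4$.*

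*(ii) If it fails, then $f(u)\ge1$.*

*(iii) $|f(w^\ell)|\le\tau+\zeta$, where $\zeta\ge0$ and $(\mathbb E\zeta^{2m})^{1/(2m)}\le15\sqrt{m/K}$ for all integers $1\le m\le K/2$.*

**Theorem 2** *Under Assumptions 1 and 2 with $\eta<1/2$, the regression rule, with $m$ and $K$ chosen as in Appendix E, has expected cost at most*

$$O\big(d^2C\log(2+\kappa)\big)\cdot\exp\left(O\Big(d\eta^2\log\frac1{\eta(1-2\eta)}\Big)\right).$$

*If $\eta\le1/(28\sqrt d)$, the exponential factor can be omitted. With restarts, these bounds multiplied by $O(\log(2/\delta))$ hold with probability at least $1-\delta$.*

For $\epsilon=0$, use Theorem 1 when $\kappa\le1/2$ and Theorem 2 otherwise. This improves (1) by a factor of order at least $C/c_{\min}$ for every $\delta_0\le1$.

Convexity allows a further improvement. The set $\mathcal W$ is convex, for example, when every $\theta\in\mathcal B$ in the ball of Assumption 2 describes a learner with optimal cost at most $C$.

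**Theorem 3** *Under Assumptions 1 and 2, suppose that $\eta<1/2$ and $\mathcal W$ is convex. The centroid rule with $K=(300/b)^2$ has expected cost*

$$O\left(\frac{dC}{(1-2\eta)^2}\log\frac{2+\kappa}{1-2\eta}\right).$$

*If $C\ge2dc_{\min}$ and $\delta_0\ge1/\sqrt d$, there is such a problem with $\epsilon=0$ on which every teacher has worst-case expected cost at least $dC/4$.*

Without convexity, the thresholds in Theorems 1 and 2 cannot be moved.

**Theorem 4** *Let $d\ge2$ and $C\ge2c_{\min}$. If $\eta\ge1/2$, then $\mathcal R=\infty$. If $\eta<1/2$, the following hold.*

*(a) If $\kappa+2\eta\ge1$, then $\mathcal R\ge dC/6$.*

*(b) If $\sigma:=\min\{\eta/2,\ (1-2/d^2)\kappa+2\eta-1\}>0$, then $\mathcal R\ge\frac C4e^{(d-1)\sigma^2/2}$.*

*(c) If $\kappa\ge1$ and $n$ is a prime with $1/\eta\le n\le\sqrt{d-1}$, then $\mathcal R\ge\frac C2n^{\eta n}$.*

Here $\mathcal R=\infty$ means that no bound independent of the number of instructions exists.

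**Corollary 1** *Fix $\kappa$, $\eta$ and $C/c_{\min}\ge2$, and let $d\to\infty$. With constants depending on $\kappa$ and $\eta$:*

| Region | $\mathcal R/C$ |
|---|---|
| $\kappa+2\eta<1$ | $\Theta(1)$ |
| $\kappa+2\eta=1,\ \eta<1/2$ | $\Theta(d)$ |
| $\kappa>1,\ \eta=0$ | between $\Omega(d)$ and $O(d^2)$ |
| $\kappa+2\eta>1,\ 0<\eta<1/2$ | $e^{\Theta(d)}$ |
| $\eta\ge1/2$ | $\infty$ |

*If $\kappa\ge1$ is fixed and $\eta=\eta_d$ varies, then $\mathcal R/C$ is polynomially bounded for large $d$ if and only if $\eta_d\sqrt d$ is bounded.*

## 6 A Two-State Case Study

A learner with one non-target state accounts for every term of $\Gamma$.

### 6.1 Setup

There are $N$ instructions of unit cost and $N$ possible learners. Instruction $i$ takes learner $j$ from $h_0$ to $h^\star$ with probability $q_{ij}/C$, and otherwise leaves it at $h_0$.

**Lemma 4** *Let $d\ge2$ and $C\ge2$. Take unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$, a number $p\in[0,1]$, and $0\le\varrho\le\min\{1,(1-2/d^2)\kappa\}$. Suppose that $q_{jj}=1$, and that for all $i,j$ the numbers $q_{ij}$ and $p+\varrho\langle v_i,v_j\rangle$ lie in $[0,1]$ and differ by at most $\eta$. With $\bar q=\max_i\frac1N\sum_jq_{ij}$,*

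$$\mathcal R\ge\frac{C}{2\bar q},\qquad\mathcal R_\delta\ge\frac{C\log(1/\delta)}{2\bar q}.$$

### 6.2 Results

Let $\kappa+2\eta\le1$, and let the $v_i$ list the $d-1$ coordinate vectors equally often. Set

$$\varrho=(1-2/d^2)\kappa,\qquad p=1-\varrho-\eta,\qquad q_{ij}=p+\varrho\langle v_i,v_j\rangle+\eta(2\cdot\mathbf 1_{i=j}-1).$$

Since $p\ge\eta$ and $p+\varrho+\eta=1$, Lemma 4 applies, and

$$\bar q=1-2\eta-\varrho+\frac{\varrho}{d-1}+\frac{2\eta}N\le3\Gamma+\frac1N.\tag{5}$$

Non-linearity is counted twice, because it raises the best instruction by $\eta$ and lowers all the others by $\eta$. The initial error hides a further advantage of about $\kappa$. Guessing a coordinate recovers a fraction of order $1/d$ of that advantage.

## 7 Conclusion

We determined the exact region in which black-box teaching is dimension-free, and the minimax cost within it. Outside this region, we identified how much non-linearity is compatible with polynomial cost and with finite cost. Convexity of the set of teachable parameters removes the exponential barrier and makes the cost linear in the dimension.

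## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Alon (2009). Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput.
- Balbach, Zeugmann (2011). Teaching randomized learners with feedback. Inform. Comput.
- Barvinok (2014). Thrifty approximations of convex bodies by polytopes. IMRN; arXiv:1206.3993.
- Bertsekas, Tsitsiklis (1991). An analysis of stochastic shortest path problems. Math. Oper. Res.
- Dasgupta, Hsu, Poulis, Zhu (2019). Teaching a black-box learner. ICML.
- Di, He, Zhou, Gu (2023). Nearly minimax optimal regret for learning linear mixture stochastic shortest path. ICML; arXiv:2402.08998.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
- Feng, Yin, Yang (2019). How does an approximate model help in reinforcement learning? arXiv:1912.02986.
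- Goldman, Kearns (1995). On the complexity of teaching. JCSS.
- IMT (2023). Iterative machine teaching for black-box Markov learners. A version appeared at the ICML Workshop on Theory of Mind in Communicating Agents.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning. JMLR.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Levin (1965). On an algorithm for the minimization of convex functions. Soviet Math. Dokl.
- Liu et al. (2017). Iterative machine teaching. ICML.
- Liu et al. (2018). Towards black-box iterative machine teaching. ICML.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms.
- Min, He, Wang, Gu (2022). Learning stochastic shortest path with linear function approximation. ICML.
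- Newman (1965). Location of the maximum on unimodal surfaces. JACM.
- Nisan, Wigderson (1994). Hardness vs randomness. JCSS.
- Novikoff (1962). On convergence proofs on perceptrons. Symp. Mathematical Theory of Automata.
- Ross, Bagnell (2012). Agnostic system identification for model-based reinforcement learning. ICML.
- Russac, Vernade, Cappé (2019). Weighted linear bandits for non-stationary environments. NeurIPS.
- Tarbouriech et al. (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. NeurIPS.
- Vemula et al. (2023). The virtues of laziness in model-based RL. ICML.

## A Appendix

Appendix B discusses limitations. Appendix C proves Lemmas 1 and 2 and Theorem 1. Appendices D, E and F prove Lemma 3, Theorem 2 and Theorem 3. Appendix G proves Lemma 4, Theorem 4 and Corollary 1. Appendix H states the published results used.

## B Additional Discussions

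**Limitations.** The teacher must know $C$, $\delta_0$ and $\epsilon$, and the constants are not optimized. Algorithm 1 needs one optimistic planning call and one projection per instruction. We make no efficiency claim for Algorithm 2. For exactly linear learners with $\kappa>1$ and non-convex $\mathcal W$, our bound has the same power of $d$ as that of Di et al. (2023), and we do not determine the optimal power.

**Future directions.** For $\kappa\ge2$ and small $\eta$, the exponents in Theorems 2 and 4(b) differ by a factor of order $\log(1/\eta)$. The same gap appears in the bounds of Alon (2009) for nearly orthogonal vectors. It would also be useful to attain Theorem 1 without knowing its parameters.

## C Proof of Theorem 1

*Proof of Lemma 1.* The operator (3) is monotone and continuous. Hence every finite $U\ge0$ with $\mathcal T_{w,r}U\le U$ dominates $V_{w,r}$, and $V_{w,r}$ is a fixed point whenever it is finite.

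In (i), the true kernel is feasible in (3). Lemma 5 gives $\mathcal T_{w,r}V^\star\le V^\star$, so $V_{w,r}\le V^\star\le C$.

In (ii), write $V=V_{w,r}$, and let $(x,Q)$ attain (3) at $h\neq h^\star$. Put

$$Q'=\frac{rQ+\Delta P_{w'}(\cdot|h,x)}{r+\Delta}.$$

The distribution $Q$ is within $(r+\Delta)/C$ of $P_{w'}(\cdot|h,x)$. Thus $Q'$ is feasible for $w'$, and $\mathrm{TV}(Q,Q')\le\Delta/C$. It follows that

$$c(h,x)+Q'V\le V(h)+\Delta\le V(h)+\Delta\,c(h,x).$$

So $U=V/(1-\Delta)$ satisfies $\mathcal T_{w',r}U\le U$. $\square$

*Proof of Lemma 2.* Index the steps of the stage by $t\ge0$. Let $\hat w_t$ be the current parameter and $S_t$ the cost paid so far in the stage. Put

$$V_t=V_{\hat w_t,r},\qquad W_t=C+V_t(h_t),\qquad R_t=\|\hat w_t-w^\ell\|.$$

Let $T$ be the first time at which $h_t=h^\star$, $S_t\ge48LC/g$, or $R_t>b-g$. For $t<T$, Lemma 1(i) gives $V_t\le C$, so the pass is not abandoned before $T$. Since $c_t\ge1$, the time $T$ is bounded.

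Fix $t<T$. Let $Q_t$ attain (3), and set $z_t=\langle\psi_{V_t}(h_t,x_t),w^\ell-\hat w_t\rangle$. Since $r+\eta=1-g$, (2) gives

$$PV_t(h_t,x_t)\le Q_tV_t+r+\eta+z_t=V_t(h_t)-c_t+1-g+z_t\le V_t(h_t)-gc_t+z_t.$$

The update is determined before $h_{t+1}$ is drawn. Its length is at most $a/C\le1/24$, so Lemma 1(ii) gives $V_{t+1}\le e^{2a/C}V_t$. Using $W_t\le2C$ and $1+y\le e^y$,

$$\mathbb E_tW_{t+1}\le W_t\exp\Big(\frac{2a}C-\frac{gc_t}{2C}+\frac{z_t}{W_t}\Big).$$

Projection does not increase the distance to $w^\ell$, so

$$R_{t+1}^2\le R_t^2-\frac{2az_t}{W_t}+\frac{a^2}{C^2}.$$

The terms in $z_t$ cancel in the process

$$M_t=W_t\exp\Big(\frac{R_t^2}{2a}+\frac{gS_t}{4C}\Big).$$

Indeed, because $a\le g/12$, $c_t\ge1$ and $C\ge1$,

$$\mathbb E_tM_{t+1}\le M_t\exp\Big(\frac{2a}C+\frac a{2C^2}-\frac{gc_t}{4C}\Big)\le M_t.$$

By optional stopping and Markov's inequality, $M_T\le e^LM_0/2$ with probability at least $1-2e^{-L}$. On this event, $W_0\le2C$ and $W_T\ge C$ imply

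$$R_T^2\le(b-2g)^2+2aL-\frac{agS_T}{2C}\le(b-g)^2-\frac{agS_T}{2C}.$$

The last step uses $2aL=gb/2$ and $g\le b/2$. In particular, $R_T\le b-g$.

If the target has not been reached, we therefore have $S_T\ge48LC/g$, and hence $R_T^2\le b^2-8gb+g^2$. This expression is negative for $b/4<g\le b/2$. So $g\le b/4$ and $R_T\le b-4g$. $\square$

*Proof of Theorem 1.* Let $y=w^\ell-w_0$. We have $\mathbb E\langle\xi,y\rangle^2=\|y\|^2$ and $\mathbb E\langle\xi,y\rangle^4\le3\|y\|^4$. By the Paley–Zygmund inequality and symmetry, $\langle\xi,y\rangle\ge\|y\|/2$ with probability at least $3/32$. On this event,

$$\Big\|y-\frac{\kappa\xi}{2d}\Big\|^2\le\|y\|^2-\frac{\kappa\|y\|}{2d}+\frac{\kappa^2}{4d}\le\kappa^2\Big(1-\frac1{4d}\Big).$$

The second inequality holds at $\|y\|=0$ and at $\|y\|=\kappa$, and hence in between by convexity. The pass then starts within distance $\kappa(1-1/(8d))\le b-\Gamma/8$ of $w^\ell$. This is the hypothesis of Lemma 2 for stage 0, which exists because $\Gamma\le b$.

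If the conclusion of Lemma 2 holds and the target has not been reached, then the next stage exists and satisfies the hypothesis. There are finitely many stages. From any state, a pass therefore reaches the target with probability at least

$$\frac3{32}\Big(1-\sum_{j\ge0}2e^{-j-3}\Big)>\frac1{13}.$$

Every instruction given costs at most $V(h)\le C$. Thus every pass costs at most

$$\sum_{j\ge0}\frac{49(j+3)C}{2^j\Gamma/16}=\frac{6272\,C}{\Gamma}.$$

The number of passes is dominated by a geometric variable of mean 13, which proves both upper bounds. The lower bounds follow from Lemma 4 and (5) as $N\to\infty$. $\square$

## D Proof of Lemma 3

(i) By (4), $(1-\eta)c_t\le c_t-\eta\le C$. Also, $\omega_t\in[1,2]$ and $|\Delta_t|\le1$. Each step therefore advances the clock by at most $5/2$, so its final value is at most $K+3$. Consequently,

$$\sum_t\frac{\omega_t}C\le\sum_t\frac{\omega_tc_t}C\le\frac{K+3}{1-\eta},\qquad\sum_t\Delta_t^2\le2(K+3).\tag{6}$$

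The lesson has bounded duration and costs at most $2C(K+3)\le3CK$. By (2), $\|\nabla f\|\le2(K+3)/(K-2)\le4$.

(ii) The function $G(y)=2y-y^2/2$ maps $[0,1]$ into $[0,3/2]$, and

$$\omega_t\Delta_t=G(v(h_{t+1}))-G(v(h_t))+\Delta_t^2/2.$$

By (4), $P_uv(h_t,x_t)\le v(h_t)-(1-\eta)c_t/C$. For a failed lesson, telescoping gives

$$(K-2)f(u)\ge\sum_t\omega_t\Big(\Delta_t+\frac{(1-\eta)c_t}C\Big)\ge A-\frac32\ge K-2.$$

(iii) Put $X_t=\omega_t\Delta_t$ and $J=\sum_t(X_t-\mathbb E_tX_t)$. By (2) and (6),

$$|(K-2)f(w^\ell)-J|\le\tau(K+3).$$

Since $\tau<1$, we may take $\zeta=(5+|J|)/(K-2)$.

We have $|X_t|\le2$, and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. For $|\lambda|\le1/4$, it follows that

$$\mathbb E_t\exp\big(\lambda(X_t-\mathbb E_tX_t)-\lambda^2X_t^2\big)\le1.$$

By (6), $\sum_tX_t^2\le8(K+3)$ on every path. Optional stopping now gives $\mathbb Ee^{\lambda|J|}\le2e^{8\lambda^2(K+3)}$ for $0<\lambda\le1/4$.

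Take $p=2m\le K$ and $\lambda=\frac14\sqrt{p/(K+3)}$. The inequality $|J|^p\le(p/(e\lambda))^pe^{\lambda|J|}$ yields $(\mathbb E|J|^p)^{1/p}\le4\sqrt{p(K+3)}$. Since $K\ge7$,

$$(\mathbb E\zeta^{2m})^{1/(2m)}\le\frac{5+4\sqrt{2m(K+3)}}{K-2}\le15\sqrt{m/K}.\qquad\square$$

## E Proof of Theorem 2

Let $\beta=(8D)^{-1/(2m)}$. Suppose that $\beta>\tau$, and set $K=225m/(\beta-\tau)^2$. We first prove that the expected cost is

$$O\big(Cm^2D\,(\beta-\tau)^{-2}\log(2+\kappa)\big).\tag{7}$$

Write $\nu_k=f_k(w^\ell)^{2m}$ and $F_k^\ell=F_k(w^\ell)$. By Lemma 3(iii) and Minkowski's inequality, the expectation of $\nu_k$ given the history before lesson $k$ is at most $\beta^{2m}=1/(8D)$.

**Lifting.** Let $s=1+\kappa$ and $z(w)=(1,(w-w_0)/s)$, so that $\|z(w)\|^2\le2$ on $\mathcal W$. Then $f_k(w)=\langle y_k,z(w)\rangle$, where

$$y_k=(f_k(w_0),s\nabla f_k),\qquad\|y_k\|\le|f_k(w^\ell)|+8s.$$

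The tensors $Y_k=y_k^{\otimes m}$ and $Z(w)=z(w)^{\otimes m}$ lie in the space of symmetric tensors, which has dimension $D$. They satisfy

$$\langle Y_k,Z(w)\rangle=f_k(w)^m,\qquad\|Y_k\|^2\le4^m\nu_k+(16s)^{2m}.$$

On this space, define $\Sigma_0=\mu I$ with $\mu=2^{-m-1}e^{-2}$, and $\Sigma_{k+1}=e^{-1/D}(\Sigma_k+Y_kY_k^\top)$.

**Progress in a failed lesson.** The candidate $u_k$ minimizes $F_k$ over a set containing $w^\ell$. Hence

$$\|Z(u_k)\|_{\Sigma_k}^2\le\mu2^m+F_k(u_k)\le\tfrac12e^{-2}+F_k^\ell.$$

If lesson $k$ fails, Lemma 3(ii) and Cauchy–Schwarz give $\|Y_k\|_{\Sigma_k^{-1}}^2\|Z(u_k)\|_{\Sigma_k}^2\ge1$. Using $\log(1+1/y)\ge-\log y\ge3-e^2y$,

$$\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}=-1+\log\big(1+\|Y_k\|^2_{\Sigma_k^{-1}}\big)\ge\frac32-e^2F_k^\ell.\tag{8}$$

**Counting failures.** Fix an integer $n_0$, and let $n$ be the number of failed lessons among the first $n_0$. Since $\sum_{i\ge1}e^{-i/D}\le D$,

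$$\operatorname{tr}\Sigma_n\le\mu D+D(16s)^{2m}+4^mF_n^\ell.$$

Put $\Lambda=1+(16s)^{2m}/\mu$, so that $\mu\Lambda\ge4^m$. The AM–GM inequality gives

$$\log\frac{\det\Sigma_n}{\det\Sigma_0}\le D\log\Big(\Lambda+\frac{4^mF_n^\ell}{\mu D}\Big)\le D\log\Lambda+F_n^\ell.$$

Summing (8) over $k<n$, we obtain

$$\tfrac32n\le D\log\Lambda+e^2\sum_{k\le n}F_k^\ell\le D\log\Lambda+e^2D\sum_{j<n}\nu_j.$$

Enlarge the last sum to include every lesson started among the first $n_0$. There are at most $n+1$ such lessons, and whether a lesson starts is determined by its past. The sum therefore has expectation at most $(\mathbb En+1)/(8D)$.

As $e^2<8$, we conclude that $\mathbb En\le2D\log\Lambda+2$. Let $n_0\to\infty$. Since $\log\Lambda=O(m\log(2+\kappa))$, Lemma 3(i) proves (7).

**Choosing $m$ when $\eta\le1/28$.** Take $m=\max\{1,\lceil784\eta^2d\rceil\}\le d$. Then $D\le(2ed/m)^m$, so

$$\beta\ge\sqrt{\frac{m}{16ed}}\ge\frac17\sqrt{\frac md}\ge4\eta\ge2\tau.$$

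Thus (7) is $O(Cd\,mD\log(2+\kappa))$. If $\eta\le1/(28\sqrt d)$, then $mD=d+1$. Otherwise $784\eta^2d\le m\le1568\eta^2d$, and

$$\log(mD)\le m\log(2e^2d/m)=O(d\eta^2\log(1/\eta)).$$

**Choosing $m$ when $\eta>1/28$.** Take $m=id$ with $i=\lceil16/b^2\rceil$. Then $D\le(e(1+i))^d$, and

$$\log\frac1\beta\le\frac{\log(8e(1+i))}{2i}\le\frac2{\sqrt i}\le\frac b2.$$

Since $\tau\le1-b$, we get $\beta-\tau\ge b/2$. So (7) is at most $O(d^2C\log(2+\kappa))(2/b)^{O(d)}$. This has the claimed form because $1/28<\eta<1/2$.

**High probability.** The expectation bound holds from every state. Restart whenever the cost of the current run exceeds twice that bound. Each run finishes teaching with probability at least $1/2$, and overshoots its budget by at most $2C$. Hence $\lceil\log_2(1/\delta)\rceil$ runs suffice with probability at least $1-\delta$. $\square$

## F Proof of Theorem 3

**Upper bound.** Let $I_k$ be the uniform average of $\exp(-\sum_{j<k}l_j)$ over $\mathcal W$. Each $l_j$ is convex and nonnegative. So the distribution defining $u_k$ is log-concave, and its mean lies in $\mathcal W$.

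If lesson $k$ fails, then $l_k\ge1$ on the set $\{f_k\ge f_k(u_k)\}$. This set has probability at least $1/e$ by Lemma 6, and is all of $\mathcal W$ if $f_k$ is constant there. Therefore

$$I_{k+1}\le\big(1-e^{-1}(1-e^{-1})\big)I_k\le e^{-1/5}I_k.$$

Since $1-\tau\ge b$, Lemma 3 shows that $l_k$ is $(4/b)$-Lipschitz. It also shows that $l_k(w^\ell)$ has conditional mean at most $15/(b\sqrt K)=1/20$.

Put $\lambda=b/(160(1+\kappa))$. The set $w^\ell+\lambda(\mathcal W-w^\ell)$ is contained in $\mathcal W$ and has relative volume at least $\lambda^d$. On it, $l_j\le l_j(w^\ell)+1/20$, because $\mathcal W$ has diameter at most $2\kappa$. With $n$ as in Appendix E, comparing the upper and lower bounds on $I_n$ gives

$$\frac n5\le d\log\frac1\lambda+\frac n{20}+\sum_{j<n}l_j(w^\ell).$$

As before, the sum has expectation at most $(\mathbb En+1)/20$. Thus $\mathbb En\le10d\log(1/\lambda)+1$. Letting $n_0\to\infty$ and applying Lemma 3(i) proves the bound.

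**Lower bound.** Use states $h_0,h_1,\dots,h_d,h^\star$. Instruction $i\in\{1,\dots,d\}$ costs $C/2$ and moves every non-target state to $h_i$. Instruction $0$ costs $1$. Under the kernel $P_j$, it moves $h_j$ to $h^\star$ and leaves every other state fixed.

Take $\phi=(P_1,\dots,P_d)$, which satisfies $\|\phi_V\|\le\sqrt d$. In the original coordinates, $\mathcal B$ is the probability simplex. Let $\theta_0$ be its center, so the ball of Assumption 2 contains $\mathcal B$. Every $\theta\in\mathcal B$ has a coordinate of at least $1/d$, and hence optimal cost at most $C/2+d\le C$. Thus $\mathcal W$ is convex.

Choose the learner $P_j$ uniformly at random. Observations before success do not depend on $j$, and success requires instruction $j$. Every teacher therefore gives at least $(d+1)/2$ instructions of cost $C/2$ on average. $\square$

## G Proof of Theorem 4

*Proof of Lemma 4.* We first check the assumptions in the original coordinates. Put $s=\sqrt{d-2/d}\ge1$, and define

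$$\phi(h^\star|h_0,i)=\big(\sqrt{2/d}\;p/C,\ sv_i\big),\qquad\phi(h_0|h_0,i)=\big(\sqrt{2/d}\,(1-p/C),\ -sv_i\big),$$

with $\phi(h^\star|h^\star,i)=(\sqrt{2/d},0)$ and $\phi(h_0|h^\star,i)=0$. For $V$ with values in $[0,1]$, we have $\|\phi_V\|^2\le2/d+s^2=d$.

Let $\theta_0=(\sqrt{d/2},0)$ and $\theta_j=(\sqrt{d/2},\varrho v_j/(Cs))$. Then $\|\theta_j\|^2\le d/2+1/4\le d$. Since $\kappa=d\delta_0C$, we also have $\|\theta_j-\theta_0\|=\varrho/(Cs)\le\delta_0\sqrt d$. Moreover,

$$P_{\theta_j}(h^\star|h_0,i)=(p+\varrho\langle v_i,v_j\rangle)/C.$$

This is a valid kernel within $\eta/C=\epsilon$ of learner $j$, whose optimal cost is exactly $C$.

Fix the teacher's randomness. Until success, its instructions form a sequence $i_1,i_2,\dots$ that does not depend on $j$. Use $1-y\ge e^{-2y}$ on $[0,1/2]$ and Jensen's inequality. For every integer $T\ge0$,

$$\frac1N\sum_j\prod_{t\le T}\Big(1-\frac{q_{i_tj}}C\Big)\ge e^{-2T\bar q/C}.$$

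Averaged over $j$ and the teacher's randomness, the cost therefore exceeds any real $y\ge0$ with probability at least $e^{-2y\bar q/C}$. Integrating over $y$ gives the first bound. Taking $y<C\log(1/\delta)/(2\bar q)$ gives the second. $\square$

*Proof of Theorem 4.* The minimax cost is nondecreasing in $\kappa$ and $\eta$. At $(\kappa,\eta)=(0,1/2)$, (5) gives $\bar q\le1/N$ for arbitrarily large $N$. So $\mathcal R=\infty$ whenever $\eta\ge1/2$. For (a), decrease $\kappa$ to $1-2\eta$. Then $\Gamma\le1/d$, and Lemma 4 and (5) apply.

For (b) and (c), we use Lemma 4 with $q_{ij}=\mathbf 1_{i=j}$, which gives $\mathcal R\ge CN/2$. It suffices to choose an admissible $\varrho$ with $p+\varrho=1-\eta$ and $p+\varrho\langle v_i,v_j\rangle\in[0,\eta]$ for $i\ne j$.

(b) Take a maximal subset of $\{\pm(d-1)^{-1/2}\}^{d-1}$ whose pairwise inner products lie in $[-\sigma,\sigma]$. By maximality, every point of this cube has absolute inner product above $\sigma$ with some chosen vector. Hoeffding's inequality then gives $2Ne^{-(d-1)\sigma^2/2}\ge1$.

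Set $p=\eta-\sigma$ and $\varrho=1-2\eta+\sigma$. The definition of $\sigma$ makes $\varrho$ admissible. The off-diagonal values lie in $[\eta-2\sigma,\eta]\subseteq[0,\eta]$.

(c) Let $k=\lfloor\eta n\rfloor<n$. For each polynomial over $\mathbb F_n$ of degree at most $k$, take the indicator of its graph divided by $\sqrt n$. This gives $N=n^{k+1}\ge n^{\eta n}$ unit vectors in dimension $n^2\le d-1$. Distinct graphs share at most $k$ points, so the inner products lie in $[0,\eta]$.

Set $p=0$ and $\varrho=1-\eta$. This is admissible because $\kappa\ge1$ and $\eta\ge1/n\ge2/d^2$. $\square$

*Proof of Corollary 1.* The first two rows follow from Theorem 1, and the others from Theorems 2 and 4.

If $\eta_d\le\alpha/\sqrt d$, Theorem 2 gives $\mathcal R/C\le d^{O(1+\alpha^2)}$ for large $d$. Conversely, suppose that $\eta_d\sqrt d\to\infty$ along a subsequence. By Bertrand's postulate, there is a prime $n\in(\sqrt{d-1}/2,\sqrt{d-1}]$. Then $\eta_dn\to\infty$, so Theorem 4 makes $\mathcal R/C$ infinite or superpolynomial along that subsequence. $\square$

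## H Additional Theorems and Lemmas

**Lemma 5 (Bertsekas and Tsitsiklis, 1991)** *In a finite stochastic shortest path problem with positive costs off the target and finite optimal value, $V^\star(h)=\min_x\{c(h,x)+PV^\star(h,x)\}$ for every $h\ne h^\star$.*

**Lemma 6 (Grünbaum's inequality for log-concave densities; Lovász and Vempala, 2007)** *Under a log-concave probability density on a Euclidean space, every closed halfspace containing the mean has probability at least $1/e$.*
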